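\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\fin}{\,\rule{1ex}{1.6ex}\,}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\bs}{\mathbf s}
\newcommand{\bt}{\mathbf t}
\newcommand{\btt}{\widetilde{\mathbf t}}
\newcommand{\bx}{\mathbf x}
\newcommand{\br}{\mathbf r}
\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\ba}{\boldsymbol\alpha}
\newcommand{\PP}{\mathcal P}

\title{Quasi-optimality and convergence of the Singular Value Decomposition Acceleration for fixed point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the Shanks-type transformation whose coefficients are a rescaled singular vector of the matrix of differences. We ask how far it is from being optimal, and whether its restarted form converges. For a linear iteration of norm $\rho<1$, the transformation always exists, and its residual is within the sharp factor $(1+\rho^2)/(1-\rho^2)$ of the minimal one. For symmetric iterations, the restarted method converges for every restart length, at least at the Chebyshev rate. In the positive semidefinite case, the error of each cycle lies between the errors of two consecutive conjugate gradient iterates. For nonsymmetric contractions the method can diverge, and we determine its worst convergence factor up to absolute constants. A local convergence result for nonlinear problems follows.
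\end{abstract}

\section{Introduction}

A fixed point $\bs=G(\bs)\in\mathbb R^p$ is often computed by Picard's iteration $\bs_{n+1}=G(\bs_n)$. Transformations of Shanks type \cite{sha,brzs} accelerate this process by combining $k+1$ consecutive iterates. The coefficients $\alpha_i$ of the combination sum to one, and they are chosen so that $\sum_i\alpha_i\Delta\bs_i$ is small. The {\it Reduced Rank Extrapolation} (RRE) minimizes the norm of this vector. The {\it Minimal Polynomial Extrapolation} (MPE) minimizes it with the last coefficient fixed, and rescales the coefficients afterwards. For linear iterations, these methods are equivalent to GMRES and to Arnoldi's method respectively \cite{sidi88}, and they inherit the corresponding error bounds. A recent survey is \cite{jbilou}.

A third possibility, the SVD-MPE of Sidi \cite{sidisvd}, is to minimize on the Euclidean unit sphere before rescaling. Brezinski, Cipolla, Redivo-Zaglia and Saad \cite{bcrs} apply these coefficients to the $k+1$ {\it most recent} iterates, restart from the result, and call the method {\it Singular Value Decomposition Acceleration} (SVDA). They single it out in their Navier--Stokes experiments because it performs well without the regularization used by their other restarted methods.

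This behavior is unexpected. The rescaling divides by the sum of the entries of a singular vector, and no constraint keeps this sum away from zero. In fact, the method is a limit of the regularized acceleration of \cite{aspre} for {\it negative} values of the regularization parameter (Remark \ref{rem:neg}). We therefore ask the following question. {\it How much can be lost by minimizing on the sphere, and does the SVDA converge whenever the underlying iteration is a contraction?}

Sidi \cite{sidisvd} established finite termination, determinantal formulas, and an interpretation as a Krylov subspace method. His formulas assume that the sum above is not zero. Hong, Romano and Elad \cite{hong} point to its possible vanishing as a disadvantage with respect to the RRE. They also report an asymptotic estimate, of the type proved in \cite{sidi86} for the MPE and the RRE, in which the number of Picard steps preceding a single extrapolation tends to infinity. We are not aware of any earlier bound comparing this transformation with the optimal one, or of any convergence theorem for its restarted form with an arbitrary $k$.

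The answer is organized as follows.
\begin{itemize}
\item[--] Section \ref{sec:lin} treats linear iterations whose matrix has norm at most $\rho<1$. No breakdown occurs, and the residual is at most $(1+\rho^2)/(1-\rho^2)$ times that of the RRE. No smaller constant is valid for all $k$ (Theorem \ref{th:quasi}).
\item[--] Section \ref{sec:sym} treats symmetric matrices. If the matrix is positive semidefinite, a cycle is at least as accurate as $k$ conjugate gradient steps (Theorem \ref{th:cg}). This property depends on the choice of iterates made in \cite{bcrs}. Without the sign condition, a cycle can greatly increase the residual, but the Chebyshev rate still holds asymptotically (Theorem \ref{th:sym}).
\item[--] Section \ref{sec:gen} shows that, over all contractions, the worst factor per cycle is $\rho^{k+1}/(1-\rho^{2k})$ up to absolute constants. The SVDA always converges if $\rho^{k+1}\le0.18$, and it can diverge if $\rho^{k+1}\ge0.64$ (Theorem \ref{th:gen}).
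\item[--] Section \ref{sec:nonlin} transfers the convergence results to nonlinear maps, locally and for a stabilized version of the method.
\end{itemize}

As in \cite{bcrs}, we write $S_i^{(j)}=[\bs_i,\ldots,\bs_{i+j-1}]$ and $\Delta S_i^{(j)}=S_{i+1}^{(j)}-S_i^{(j)}$, and $\be$ is the vector of ones. Unmarked norms are Euclidean. The smallest singular value of a matrix $K$ means the square root of the smallest eigenvalue of $K^TK$. We denote by $\PP_k$ the polynomials of degree at most $k$, real unless otherwise stated, and by $T_k$ the Chebyshev polynomial. A polynomial is identified with its vector of coefficients. This defines $\langle f,g\rangle$ and $\|f\|$, and gives $\langle zf,zg\rangle=\langle f,g\rangle$. All computations are assumed to be exact.

\section{The SVD transformation for linear contractions}\label{sec:lin}

Let $k\ge1$, let $\sigma$ be the smallest singular value of $K=\Delta S_0^{(k+1)}$, and let $\overline\ba$ be a corresponding right singular vector. Set
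\begin{equation}\label{eq:def}
\ba=\frac{\overline\ba}{\be^T\overline\ba},\qquad
\btt=S_0^{(k+1)}\ba,\qquad \bt=S_1^{(k+1)}\ba .
\end{equation}
The vector $\btt$ is the one used in \cite{sidisvd}. The SVDA restarts from $\bt$.

\vskip 2mm
\begin{algorithm}[H]
\caption{The SVDA.}\label{alg}
\DontPrintSemicolon
\KwIn{$k\ge1$ and $\bx_0\in\mathbb R^p$.}
\For{$j=0,1,\ldots$}{
Starting from $\bs_0=\bx_j$, compute $\bs_{i+1}=G(\bs_i)$ for $i=0,\ldots,k$\;
Compute $\bt$ by \eqref{eq:def}, and set $\bx_{j+1}=\bt$\;}
\end{algorithm}
\vskip 2mm

Until the end of Section \ref{sec:gen}, we assume that
$$G(\bx)=M\bx+\mathbf b,\qquad \|M\|\le\rho,\qquad 0<\rho<1 .$$
Let $\bd=\bs_0-\bs$ be the error and $\br=\Delta\bs_0=(M-I)\bd$ the residual at the beginning of a cycle. Then $\Delta\bs_i=M^i\br$. With $q(z)=\sum_i\alpha_iz^i$, we have $q(1)=1$ and
$$\btt-\bs=q(M)\bd,\qquad \bt-\bs=Mq(M)\bd,\qquad G(\btt)-\btt=q(M)\br .$$
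The equation $K^TK\ba=\sigma^2\ba$ reads
\begin{equation}\label{eq:orth}
(q(M)\br)^Tg(M)\br=\sigma^2\langle q,g\rangle\qquad\hbox{for all } g\in\PP_k .
\end{equation}

When $\sigma=0$, we take for $\overline\ba$ any null vector of $K$ with $\be^T\overline\ba\ne0$. The minimal polynomial of $M$ for $\br$ provides one, and every such choice gives $\btt=\bt=\bs$.

\subsection{Existence}

We subtract $\sigma^2I$ from the Gram matrix $K^TK$. For Toeplitz matrices this device is due to Pisarenko \cite{pis}, and the location of the zeros of the corresponding eigenpolynomial is classical \cite{makhoul}. Here the contraction property replaces the Toeplitz structure. The formula
$$N(f)^2=\|f(M)\br\|^2-\sigma^2\|f\|^2$$
defines a seminorm on the complex polynomials of degree at most $k$. It vanishes exactly on the singular subspace associated with $\sigma$. Since $\|zf\|=\|f\|$ and $\|M\|\le\rho$,
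\begin{equation}\label{eq:key}
N(zf)^2+(1-\rho^2)\sigma^2\|f\|^2\le\rho^2N(f)^2\qquad\hbox{if }\deg f\le k-1 .
\end{equation}

\begin{lemma}\label{lem:exist}
Assume that $\br,\ldots,M^{k-1}\br$ are linearly independent, as is the case if $\sigma>0$. Then $\sigma$ is simple, $\be^T\overline\ba\ne0$, and $q$ has degree $k$. All the zeros of $q$ lie in $|z|\le\rho$, and
\begin{equation}\label{eq:weights}
\|q\|\le\sum_{i=0}^k|\alpha_i|\le\left(\frac{1+\rho}{1-\rho}\right)^k .
\end{equation}
\end{lemma}
\pf Let $\deg f\le k-1$ and $N(f)=0$. By \eqref{eq:key}, $\sigma\|f\|=0$. Hence $f(M)\br=0$, and so $f=0$. The null space of $N$ is therefore spanned by a single polynomial $\overline q$, of degree $k$.

If $\overline q=(z-\theta)f$, then $N(zf)=|\theta|N(f)$ and $N(f)>0$. Thus \eqref{eq:key} gives $|\theta|\le\rho$. In particular $\be^T\overline\ba=\overline q(1)\ne0$. Expanding $q=\prod_i(z-\theta_i)/(1-\theta_i)$ gives \eqref{eq:weights}. \fin

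\begin{rem}\label{rem:neg}
The regularized coefficients of \cite{aspre,bcrs} are proportional to $(K^TK+\lambda I)^{-1}\be$. If $\sigma>0$, Lemma \ref{lem:exist} shows that they tend to $\ba$ when $\lambda$ decreases to $-\sigma^2$.
\end{rem}

\subsection{Comparison with the minimal residual approach}

The residual norm of the RRE is the minimum of $\|u(M)\br\|$ over all $u\in\PP_k$ with $u(1)=1$. Comparing it with $\|q(M)\br\|=\sigma\|q\|$ through \eqref{eq:weights} would give a factor exponential in $k$. The true loss is bounded independently of $k$.

\begin{theorem}\label{th:quasi}
For every $u\in\PP_k$ with $u(1)=1$,
\begin{align}
\|G(\btt)-\btt\|&\le\frac{1+\rho^2}{1-\rho^2}\,\|u(M)\br\|,\label{eq:res}\\
\|\btt-\bs\|&\le\|u(M)\bd\|+\frac{\|u(M)\br\|}{1-\rho}.\label{eq:err}
\end{align}
For each $\rho$, the constant in \eqref{eq:res} is the smallest one valid for all $k$ and $p$, even if $M/\rho$ is required to be orthogonal.
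\end{theorem}
\pf Write $u=q+(1-z)v$ with $v\in\PP_{k-1}$. Since $N(q)=0$,
\begin{equation}\label{eq:tri}
|N(v)-N(zv)|\le N(u).
\end{equation}
Inserting this in \eqref{eq:key}, we get
$$(1-\rho^2)\sigma^2\|v\|^2\le\max_{y\ge0}\big[\rho^2(y+N(u))^2-y^2\big]=\frac{\rho^2}{1-\rho^2}N(u)^2 .$$
Consequently
$$\|q(M)\br\|=\sigma\|q\|\le\sigma\|u\|+2\sigma\|v\|\le\sigma\|u\|+\frac{2\rho}{1-\rho^2}N(u).$$
Since $\sigma^2\|u\|^2+N(u)^2=\|u(M)\br\|^2$, the Cauchy--Schwarz inequality yields \eqref{eq:res}.

Next, set $\mathbf y=v(M)\br$, so that $q(M)\bd=u(M)\bd+\mathbf y$. The plane vectors $(N(v),\sigma\|v\|)$ and $(N(zv),\sigma\|v\|)$ have lengths $\|\mathbf y\|$ and $\|M\mathbf y\|$. Hence, by \eqref{eq:tri},
$$(1-\rho)\|\mathbf y\|\le\|\mathbf y\|-\|M\mathbf y\|\le N(u)\le\|u(M)\br\|,$$
which proves \eqref{eq:err}.

It remains to prove the sharpness. Let $q_0=(z-\rho^2)^k$, and denote by $[g]$ the remainder of $g$ modulo $q_0$. On $\PP_k$, define the quadratic forms
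$$B(g)=(1-\rho^2)\sum_{j\ge0}\rho^{-2j-2}\,\|[z^jg]\|^2,\qquad H(g)=B(g)+\|g\|^2 .$$
The series converges because $\|[z^jg]\|={\cal O}(j^{k-1}\rho^{2j})$. For $g\in\PP_{k-1}$, we have $B(zg)=\rho^2B(g)-(1-\rho^2)\|g\|^2$, that is, $H(zg)=\rho^2H(g)$. Thus $g\mapsto zg/\rho$ extends from $\PP_{k-1}$ to an orthogonal map $U$ of the Euclidean space $(\PP_k,H)$. We identify this space isometrically with $\mathbb R^{k+1}$, and we take $M=\rho U$ and $\br=1$. Then $\|g(M)\br\|^2=H(g)$ on $\PP_k$. Since $B$ vanishes exactly on the multiples of $q_0$, we have $\sigma=1$ and $q=q_0/q_0(1)$.

Now let $f=(z-\rho^2)^{k-1}$, $c=2\rho^2/(1+\rho^2)$, and $u_0=q_0+c(1-z)f$, so that $u_0(1)=q_0(1)$. From $[z^jf]=\rho^{2j}f$, we obtain
$$B(f)=\|f\|^2/\rho^2,\qquad B(u_0)=c^2(1-\rho^2)^2\|f\|^2/\rho^2 .$$
On the unit circle, $|z-\rho^2|$ is maximal only at $z=-1$. By Parseval's identity, $\|hf\|/\|f\|\to|h(-1)|$ as $k\to\infty$, for every fixed polynomial $h$. Therefore $H(q_0)/\|f\|^2\to(1+\rho^2)^2$, while
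$$\frac{H(u_0)}{\|f\|^2}\to(2c-1-\rho^2)^2+\frac{c^2(1-\rho^2)^2}{\rho^2}=(1-\rho^2)^2 .$$
The choice $u=u_0/u_0(1)$ concludes the proof. \fin

\vskip 2mm
The same bounds, multiplied by $\rho$, hold for $\bt$. We will also need the following consequence. Let $\Psi(\bd)=\bt-\bs$ and $\widetilde\Psi(\bd)=\btt-\bs$ be the maps which describe the effect of a cycle on the error.

\begin{lemma}\label{lem:cont}
The maps $\Psi$ and $\widetilde\Psi$ are homogeneous of degree one, and continuous on all of $\mathbb R^p$.
\end{lemma}
\pf Homogeneity is clear. At a point where $\sigma>0$, the vector $\ba$ depends continuously on $\bd$ by Lemma \ref{lem:exist}. At a point $\bd$ where $\sigma=0$, both maps vanish, and $u(M)\bd=0$ for some $u\in\PP_k$ with $u(1)=1$. Continuity follows by applying \eqref{eq:err}, with this $u$, at the neighboring points. \fin

\section{Symmetric iterations}\label{sec:sym}

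In this section $M$ is symmetric. Let $\mu$ be the spectral measure of $\br$, so that $\br^Tf(M)\br=\int f\,d\mu$. Relation \eqref{eq:orth} becomes $\int qg\,d\mu=\sigma^2\langle q,g\rangle$. Although this is not an orthogonality relation, it locates the zeros of $q$ as if it were one.

\begin{lemma}\label{lem:inter}
Let $\sigma>0$. The zeros of $q$ are real and simple. The support of $\mu$ has a point strictly between any two of them, a point to the left of all of them, and a point to the right of all of them.
\end{lemma}
\pf If two zeros $\theta,\theta'$ are complex conjugate, or equal, or not separated by the support, then $q=hf$, where $h=(z-\theta)(z-\theta')$ is real and nonnegative on the support. Taking $g=(1-z^2)f$, we get
$$0\le\int(1-x^2)hf^2\,d\mu=\sigma^2\langle hf,(1-z^2)f\rangle=-\frac{\sigma^2}{2}(1-\theta\theta')\|(1-z^2)f\|^2 .$$
This is impossible, since $|\theta\theta'|<1$ by Lemma \ref{lem:exist}.

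Now write $q=(z-\theta)f$, and take $g=(1\pm z)f$. Then
$$\int(x-\theta)(1\pm x)f^2\,d\mu=\pm\frac{\sigma^2}{2}(1\mp\theta)\|(1\pm z)f\|^2 .$$
Hence $x-\theta$ takes both signs on the support. \fin

\subsection{Comparison with the conjugate gradient method}

Set $A=I-M$ and $\|\bd\|_A^2=\bd^TA\bd$. Let $\mathbf c_j$ be the $j$th conjugate gradient iterate for the system $A\bs=\mathbf b$, started from $\bs_0$. Recall that $\|\mathbf c_j-\bs\|_A$ is the minimum of $\|u(M)\bd\|_A$ over all $u\in\PP_j$ with $u(1)=1$. The next result covers, for example, the gradient method with step at most $1/L$ for a strongly convex quadratic function with $L$-Lipschitz gradient.

\begin{theorem}\label{th:cg}
If $M$ is symmetric with spectrum in $[0,1)$, then, for every $k$ and $\bs_0$,
$$\|\mathbf c_{k+1}-\bs\|_A\le\|\bt-\bs\|_A\le\|\mathbf c_k-\bs\|_A,\qquad
\|\btt-\bs\|_A\le\sqrt2\,\|\mathbf c_k-\bs\|_A .$$
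\end{theorem}
\pf The first inequality holds because $zq\in\PP_{k+1}$. For the other two, we can assume that $\sigma>0$. Write $q=z^k+(1-z)P$. We first show that
\begin{equation}\label{eq:P}
2\|P\|^2\le\|q\|^2 .
\end{equation}
By Lemma \ref{lem:inter}, the zeros $\theta_i$ of $q$ lie in $(0,1)$. With $\gamma_i=\theta_i/(1-\theta_i)>0$,
$$(-1)^kq(-z)=\prod_{i=1}^k\big(z+\gamma_i(1+z)\big)=z^k+(1+z)R(z).$$
Expanding the product shows that $R(z)=(-1)^kP(-z)$ has nonnegative coefficients. Therefore $\|q\|^2\ge\|R\|^2+\|zR\|^2$, which is \eqref{eq:P}.

Set $E(f)=\|f(M)\bd\|_A^2=\int f^2(1-x)^{-1}d\mu$. Write the polynomial which gives $\mathbf c_k$ as $u=q+(1-z)v$, with $v\in\PP_{k-1}$. By \eqref{eq:orth},
$$E(u)=E(q)+2\sigma^2\langle q,v\rangle+\int(1-x)v^2\,d\mu .$$
Since $\langle z^k,v\rangle=0$, we have $\langle q,v\rangle=\langle(1-z)P,v\rangle=-\langle zP,(1-z)v\rangle$. Since $0<1-x\le1$ on the spectrum, the last integral is at least $\int(1-x)^2v^2d\mu\ge\sigma^2\|(1-z)v\|^2$. Completing the square and using \eqref{eq:P}, we obtain
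$$E(u)\ge E(q)-\sigma^2\|P\|^2\ge E(q)-\frac12\int q^2\,d\mu .$$
Finally, $\int q^2d\mu\le\int(1+x)q^2d\mu=E(q)-E(zq)$. Hence
$$2E(u)\ge E(q)+E(zq),$$
and both remaining inequalities follow from $0\le E(zq)\le E(q)$. \fin

\vskip 2mm
Note that $\btt$ can never be more accurate than $\mathbf c_k$ in this norm. Using the most recent iterates reverses the comparison, with no additional evaluation of $G$.

\subsection{Convergence of the restarted method}

We now allow the spectrum to lie in any interval $[a,b]$ with $-1<a<b<1$, and we set
$$\rho=\max(|a|,|b|),\qquad \kappa=\frac{1-a}{1-b},\qquad \xi=\frac{2-a-b}{b-a}=\frac{\kappa+1}{\kappa-1}.$$
A single cycle can now multiply the residual by a factor of order $1/(1-\rho)$ (Remark \ref{rem:jump}), so we have to consider many cycles together.

Induction on the eigencomponents is a standard tool for nonmonotone gradient methods \cite{raydan,dailiao}. Compactness and homogeneity have been used to obtain uniform linear rates for them \cite{yy1,yy2}. We borrow both ideas. The explicit rate comes from the next lemma, whose case $J=1$ is the classical alternation argument. Its proof uses the comb mapping associated with a polynomial with real zeros (see \cite{comb}), but requires no result about such mappings.

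\begin{lemma}\label{lem:cheb}
Let $a\le x_0<\cdots<x_n\le b$ and $J\ge1$. Let $Q$ be a polynomial of degree $Jk$ with $Q(1)=1$. Assume that all its zeros lie in the intervals $(x_{l-1},x_l)$, and that each interval contains at most $J$ of them, counted with multiplicity. Then
$$\min_{0\le l\le n}|Q(x_l)|\le T_k(\xi)^{-J}.$$
\end{lemma}
\pf Set $c=\min_l|Q(x_l)|^{1/J}>0$ and $D=\mathbb C\setminus[a,b]$. Let $g\ge0$ be the Green function of $\mathbb C\setminus[-1,1]$ with pole at infinity, extended by zero. It satisfies $2\cosh g(\zeta)=|\zeta-1|+|\zeta+1|$, and hence $g(\zeta)\ge g(|\zeta|)$. The function
$$h(z)=k\,g\Big(\frac{2z-a-b}{b-a}\Big)$$
is positive and harmonic in $D$, its gradient does not vanish there, and $\cosh h(1)=T_k(\xi)$. It is enough to prove that $h(1)\le g(1/c)$.

Let $\theta_1,\ldots,\theta_{Jk}$ be the zeros of $Q$. With principal logarithms, set
$$w(z)=t(z)+\mathrm i\,y(z)=-\log c+\frac1J\sum_{m=1}^{Jk}\log\frac{z-\theta_m}{1-\theta_m}.$$
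This function jumps by $2k\pi\mathrm i$ across $(-\infty,a)$. Thus $\exp w$ is analytic in $D$, and $y$ is a continuous map from $D$ to the circle $\mathbb R/2k\pi\mathbb Z$. At $x_l$ we have $t(x_l)\ge0$, and the limits of $y$ from above and below are $\pm y_l$, where
$$y_l=\frac\pi J\,\#\{m:\theta_m>x_l\}.$$
By assumption, $y_0=k\pi$, $y_n=0$ and $0\le y_{l-1}-y_l\le\pi$. So the set $Y=\{\pm y_l\}$ cuts the circle into arcs of length at most $\pi$. Let $\Gamma=\{z\in D:y(z)\in Y\}$. This set is closed in $D$, and it contains $1$.

We claim that $t>0$ on $\Gamma$. For real $z\in D$, this holds because $|Q|$ increases strictly as $z$ moves away from $[x_0,x_n]$. If $z\in\Gamma$ and $\operatorname{Im}z>0$, then $0<y(z)<k\pi$, and so $y(z)=y_l$ for some $l$. Since $\operatorname{Im}w'<0$ in the upper half-plane, the number
$$\frac{t(z)-t(x_l)}{z-x_l}=\int_0^1w'\big(x_l+s(z-x_l)\big)\,ds$$
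has a negative imaginary part. This gives $t(z)>t(x_l)\ge0$. The lower half-plane is treated by symmetry.

Fix $0<\varepsilon<1$, and let $\phi(s)=(1-\varepsilon)(\sqrt{s^2+\varepsilon^2}-\varepsilon)$, so that $\phi''>0$. Consider
$$V=\phi(h)-g(\exp t).$$
At infinity, both $h$ and $g(\exp t)$ are $k\log|z|+{\cal O}(1)$, and so $V\to-\infty$. At $[a,b]$, we have $\limsup V\le0$. Suppose that $\delta=\sup_\Gamma V>0$. Then $\delta$ is attained at some $z_*\in\Gamma$. With $y_*=y(z_*)$, set
$$W=\phi(h)-g\big(\exp(w-\mathrm i\,y_*)\big).$$
We have $W\le V$ in $D$, and $W(z_*)=\delta$.

Let $\Omega$ be the open set of all $z\in D$ for which $y(z)$ lies in one of the two open arcs of the complement of $Y$ adjacent to $y_*$. The function $\exp(w-\mathrm i\,y_*)$ is not real in $\Omega$, and it is greater than $1$ at $z_*$. Hence, in $\Omega$ and near $z_*$, the second term of $W$ is harmonic, and the Laplacian of $W$ equals $\phi''(h)|\nabla h|^2>0$. The boundary of $\Omega$ is contained in $\Gamma\cup[a,b]\cup\{\infty\}$, so the maximum principle gives $W\le\delta$ in $\Omega$. Since $\Omega\cup\Gamma$ is a neighborhood of $z_*$, the function $W$ has a local maximum at $z_*$. This contradicts the sign of its Laplacian.

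Therefore $V(1)\le0$, that is, $\phi(h(1))\le g(1/c)$. We conclude by letting $\varepsilon\to0$. \fin

\begin{theorem}\label{th:sym}
Let $M$ be symmetric with spectrum in $[a,b]$, let $k\ge1$, and set $\omega=\rho/T_k(\xi)$. For every $\omega'>\omega$, there is a constant $C=C(M,k,\omega')$ such that Algorithm \ref{alg} satisfies
$$\|\bx_j-\bs\|\le C\,(\omega')^j\,\|\bx_0-\bs\|\qquad\hbox{for all }\bx_0\hbox{ and }j .$$
If the method is restarted from $\btt$, the same holds with $\omega=1/T_k(\xi)$. This last value is attained, for every $k$, $a$ and $b$, by a matrix of order $k+1$.
\end{theorem}
\pf We prove the bound for $\Psi$. The proof for $\widetilde\Psi$ is identical. For a set $\Sigma$ of distinct eigenvalues of $M$, let $\mathcal V_\Sigma$ be the sum of the corresponding eigenspaces. It is invariant under $\Psi$. We prove the bound for initial errors in $\mathcal V_\Sigma$, and for all $\omega'>\omega$, by induction on the cardinality of $\Sigma$. If this cardinality is at most $k$, then $\Psi=0$ on $\mathcal V_\Sigma$.

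Assume the bound for all proper subsets of $\Sigma$, and fix $\omega'>\omega$. For $\bd\in\mathcal V_\Sigma$, let $m(\bd)$ be the smallest of the norms of its components in the eigenspaces of $\Sigma$. The induction hypothesis, used with a number between $\omega$ and $\omega'$, gives an $n\ge1$ such that $\|\Psi^n(\bd)\|\le\frac12(\omega')^n\|\bd\|$ whenever $m(\bd)=0$. By Lemma \ref{lem:cont}, $\Psi^n$ is homogeneous and uniformly continuous on the unit ball. Hence there is $\eta>0$ such that
\begin{equation}\label{eq:face}
m(\bd)\le\eta\|\bd\|\quad\Longrightarrow\quad\|\Psi^n(\bd)\|\le(\omega')^n\|\bd\| .
\end{equation}

Let $\bd_j=\Psi^j(\bd_0)$, where $\bd_0\in\mathcal V_\Sigma$ and $\|\bd_0\|=1$. We claim that $m(\bd_j)\le\omega^j$. We can assume that $j\ge1$ and $m(\bd_j)>0$. Then, in each of the first $j$ cycles, we have $\sigma>0$, the support of $\mu$ is $\Sigma$, and $q$ has no zero in $\Sigma$. By Lemma \ref{lem:inter}, the product $Q$ of these $j$ polynomials satisfies the assumptions of Lemma \ref{lem:cheb}, with $J=j$ and with the points of $\Sigma$. The component associated with $x\in\Sigma$ has been multiplied by $x^jQ(x)$, and the claim follows.

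Thus, for each $j$, either \eqref{eq:face} applies to $\bd_j$, or $\|\bd_j\|\le\omega^j/\eta$. Let $L$ be the maximum of $\|\Psi\|$ on the unit sphere. The numbers $\beta_j=\|\bd_j\|/(\omega')^j$ satisfy
$$\beta_{j+n}\le\max\big(\beta_j,\,(L/\omega')^n/\eta\big),\qquad \beta_j\le(L/\omega')^j .$$
They are therefore bounded independently of $j$ and $\bd_0$, which completes the induction.

For the last assertion, let $q_*$ be the Chebyshev polynomial of degree $k$ for $[a,b]$, normalized by $q_*(1)=1$. Let $x_0<\cdots<x_k$ be its extremal points, so that $q_*(x_i)=(-1)^{k-i}/T_k(\xi)$, and let $\ell_i$ be the Lagrange basis for these points. The numbers $L_{ij}=(-1)^{i+j}\langle\ell_i,\ell_j\rangle$ are positive. Indeed, for $i\ne j$ and $f=\prod_{l\ne i,j}(z-x_l)$, the number $L_{ij}$ is a positive multiple of
$$\langle(z-x_j)f,(z-x_i)f\rangle=(1+x_ix_j)\|f\|^2-(x_i+x_j)\langle zf,f\rangle,$$
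and $|x_i+x_j|<1+x_ix_j$. Take $M=\operatorname{diag}(x_0,\ldots,x_k)$, and choose $\br$ with $r_i^2=\sum_jL_{ij}$. For $g=\sum_i(-1)^iv_i\ell_i$, we have
$$\|g(M)\br\|^2-\|g\|^2=\frac12\sum_{i,j}L_{ij}(v_i-v_j)^2 .$$
Hence $\sigma=1$ and $q=q_*$. Restarting from $\btt$ multiplies each component of the residual by $\pm1/T_k(\xi)$, and so the same polynomial occurs in every cycle. \fin

\vskip 2mm
Since $T_k(\xi)\ge\xi^k\ge\rho^{-k}$, the factor $\rho/T_k(\xi)$ never exceeds the factor $\rho^{k+1}$ of the Picard steps of a cycle.

\section{The restarted method for general contractions}\label{sec:gen}

If the coefficients of the RRE are used in Algorithm \ref{alg}, each cycle multiplies the residual norm by at most $\rho^{k+1}$, as the comparison with $u=z^k$ shows. We now prove that the SVDA has no such guarantee. Let $\Lambda_k(\rho)$ be the supremum of $\limsup_j\|\bx_j-\bs\|^{1/j}$ for Algorithm \ref{alg}, over all dimensions, all $M$ with $\|M\|\le\rho$, and all $\bx_0$.

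\begin{theorem}\label{th:gen}
For all $k\ge1$ and $0<\rho<1$,
$$0.9\,\frac{\rho^{k+1}}{1-\rho^{2k}}\le\Lambda_k(\rho)\le2\mathrm e\,\frac{\rho^{k+1}}{1-\rho^{2k}} .$$
If $\rho^{k+1}\le1/(2\mathrm e)$, every cycle multiplies the error norm by at most a constant smaller than $1$, which depends only on $k$ and $\rho$. If $\rho^{k+1}\ge\sqrt{2/5}$, there are a normal matrix of order $2k$ and norm $\rho$, and a vector $\bx_0$, for which $\|\bx_j\|\to\infty$.
\end{theorem}
\pf For $1\le n\le k+1$, let $u=(z^{k+1-n}+\cdots+z^k)/n$. Then
$$\|u(M)\bd\|\le\frac{\rho^{k+1-n}(1-\rho^n)}{n(1-\rho)}\|\bd\|,\qquad
\|u(M)\br\|\le\frac{\rho^{k+1-n}(1+\rho^n)}{n}\|\bd\|,$$
the second because $u(M)\br=(M^{k+1}-M^{k+1-n})\bd/n$. By \eqref{eq:err},
\begin{equation}\label{eq:cycle}
\|\bt-\bs\|\le\frac{2\rho^{k+1}}{n(1-\rho)\rho^{n-1}}\,\|\bd\| .
\end{equation}

Suppose first that $\lfloor1/(1-\rho)\rfloor\le k+1$, and take $n=\lfloor1/(1-\rho)\rfloor$. The function $ny(1-y)^{n-1}$ increases on $(0,1/n]$, and $1/(n+1)<1-\rho\le1/n$. So the denominator in \eqref{eq:cycle} exceeds $(n/(n+1))^n>1/\mathrm e$, and the factor is smaller than $2\mathrm e\rho^{k+1}$.

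Otherwise $\rho\ge(k+1)/(k+2)$, and we take $n=k+1$. The number $y=-k\log\rho$ satisfies $y\le k(1-\rho)/\rho\le(k+1)(1-\rho)<1$. The factor in \eqref{eq:cycle} is then at most
$$\frac{2\rho}{y}=\frac{4\sinh y}{y}\,\frac{\rho^{k+1}}{1-\rho^{2k}},$$
and $4\sinh1<2\mathrm e$. This proves the upper bound. In this second case $\rho^{k+1}>1/\mathrm e$. Hence the assumption $\rho^{k+1}\le1/(2\mathrm e)$ places us in the first case, with a factor smaller than $1$.

For the lower bounds, set $\nu=\rho^k$, choose $\theta\in(0,\nu)$, and let $c=\theta(1-\nu^2)/(1-\theta^2)$. Then $0<c<\nu$. Let $R$ be the plane rotation of angle $\varphi=\arccos(c/\nu)$, and define $M$ on $(\mathbb R^2)^k$ by
$$M(\mathbf v_1,\ldots,\mathbf v_k)=\rho\,(R\mathbf v_k,\mathbf v_1,\ldots,\mathbf v_{k-1}).$$
The matrix $M/\rho$ is orthogonal, and $M^k$ acts as $\nu R$ on each block.

Let $\br$ be a unit vector with only one nonzero block. The matrix $K^TK$ has the diagonal $1,\rho^2,\ldots,\rho^{2k}$, and its only other nonzero entries are the two corner entries, equal to $c$. We have
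$$\begin{pmatrix}1&c\\c&\nu^2\end{pmatrix}\begin{pmatrix}-\theta\\1\end{pmatrix}
=\frac{\nu^2-\theta^2}{1-\theta^2}\begin{pmatrix}-\theta\\1\end{pmatrix}.$$
This eigenvalue is smaller than $\nu^2$, and all the other eigenvalues of $K^TK$ are larger than $\nu^2$. It is therefore equal to $\sigma^2$, and $q=(z^k-\theta)/(1-\theta)$. The next residual $Mq(M)\br$ again has only one nonzero block. So every cycle multiplies the residual norm by the same number $\chi=\rho\sigma\|q\|$, where
\begin{equation}\label{eq:chi}
\chi^2=\rho^2\,\frac{(\nu^2-\theta^2)(1+\theta^2)}{(1-\theta^2)(1-\theta)^2}.
\end{equation}
Since $I-M$ is invertible, $\Lambda_k(\rho)\ge\chi$. For $\theta=\nu^2$, we obtain
$$\chi=\frac{\rho\nu}{1-\nu^2}\left(\frac{1+\nu^4}{1+\nu^2}\right)^{1/2},
\qquad \frac{1+\nu^4}{1+\nu^2}\ge2\sqrt2-2>0.81 .$$
If $\rho^{2k+2}\ge2/5$, then $\theta=1/2$ is admissible, and it gives $\chi^2=\frac53(4\rho^{2k+2}-\rho^2)>1$. \fin

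\vskip 2mm
As $\rho\to1$, a restart length of order $1/(1-\rho)$ is thus necessary and sufficient for convergence on all contractions of norm $\rho$. The experiments of \cite{bcrs} use seven iterates per cycle, that is, $k=5$. With this value, divergence is already possible for $\rho=0.93$. In the example with $\theta=1/2$, every cycle returns $\bt=2\bs_{k+1}-\bs_1$, and the condition number of $K$ is the same in all cycles. The divergence is therefore not caused by large coefficients or by a loss of rank.

\begin{rem}\label{rem:jump}
For $k=1$, the same matrix $K^TK$ arises from $M=\operatorname{diag}(\rho,-\rho)$ and $\br=(\cos\frac\varphi2,\sin\frac\varphi2)^T$. The first cycle for this symmetric matrix multiplies the residual norm by the number $\chi$ in \eqref{eq:chi}, which is of order $1/(1-\rho)$ for $\theta=\rho^2$. By Theorem \ref{th:sym}, such a growth cannot be sustained.
\end{rem}

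\section{Stabilized SVDA for nonlinear problems}\label{sec:nonlin}

For a nonlinear map, the singular vector can be governed by the nonlinear terms when the differences are almost dependent. Local analyses of the MPE and the RRE exclude this situation by an assumption \cite{js,sidi20}. We use instead a threshold, in the spirit of the stabilized Anderson acceleration of \cite{bcrs}.

Fix $\tau>1$. In each cycle, let $m$ be the largest integer in $\{1,\ldots,k\}$ such that the smallest singular value of $\Delta S_0^{(m)}$ is at least $\|\Delta\bs_0\|/\tau$. The {\it stabilized SVDA} uses \eqref{eq:def} with $m$ in place of $k$, and stops if $\Delta\bs_0=0$.

\begin{theorem}\label{th:nonlin}
Let $G$ be defined near its fixed point $\bs$ and differentiable at $\bs$, with $M=G'(\bs)$ and $\|M\|\le\rho<1$. Assume that the map $\Psi$ associated with $M$ satisfies $\|\Psi^j(\bd)\|\le C\omega^j\|\bd\|$ for all $\bd$ and $j$, and let $0<\omega<\omega'<1$. Then, for every sufficiently large $\tau$, there is a neighborhood of $\bs$ from which the stabilized SVDA is well defined and satisfies $\|\bx_j-\bs\|={\cal O}((\omega')^j)$.
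\end{theorem}
\pf We claim that there is a constant $C_1=C_1(k,\rho)$ with the following property. For each $\tau$, and for all $\bx\ne\bs$ close enough to $\bs$, the stabilized cycle started from $\bx$ is well defined, and
\begin{equation}\label{eq:pert}
\|\bt-\bs-\Psi(\bx-\bs)\|\le(C_1/\tau)\,\|\bx-\bs\| .
\end{equation}
By compactness, it is enough to check this along sequences $\bx\to\bs$ for which $m$ is constant and $(\bx-\bs)/\|\bx-\bs\|$ tends to a unit vector $\bd$. After division by $\|\bx-\bs\|$, the vectors $\bs_i-\bs$ and $\Delta\bs_i$ tend to $M^i\bd$ and $M^i\br$, where $\br=(M-I)\bd\ne0$. By the choice of $m$, the vectors $\br,\ldots,M^{m-1}\br$ are independent. Lemma \ref{lem:exist}, applied with the order $m$, shows that the coefficients are eventually well defined, and that they tend to those of the polynomial $q_m$ of the linear problem. By Lemma \ref{lem:cont}, the left-hand side of \eqref{eq:pert}, divided by $\|\bx-\bs\|$, tends to $\|Mq_m(M)\bd-\Psi(\bd)\|$.

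If $m=k$, this limit is zero. If $m<k$, the smallest singular value of $[\br,\ldots,M^m\br]$ is at most $\|\br\|/\tau\le2/\tau$. Then \eqref{eq:weights} gives
$$\|q_m(M)\br\|\le C_2/\tau,\qquad C_2=2\left(\frac{1+\rho}{1-\rho}\right)^k .$$
Hence $\|q_m(M)\bd\|\le C_2/(\tau(1-\rho))$, and \eqref{eq:err} with $u=q_m$ bounds $\|\Psi(\bd)\|$ by twice this quantity. The claim follows with $C_1=4C_2/(1-\rho)$.

Choose $n$ such that $C\omega^n<(\omega')^n$. Consider any vectors with $\|\bd_0\|=1$ and $\|\bd_{i+1}-\Psi(\bd_i)\|\le(C_1/\tau)\|\bd_i\|$ for $i<n$. They are bounded independently of $\tau$. Since $\Psi$ is uniformly continuous on bounded sets, $\bd_n-\Psi^n(\bd_0)\to0$ uniformly as $\tau\to\infty$. Thus $\|\bd_n\|\le(\omega')^n$ for $\tau$ large enough. By homogeneity and \eqref{eq:pert}, if $\bx_0$ is close enough to $\bs$, all the iterates remain in the region where \eqref{eq:pert} holds, and each group of $n$ cycles multiplies the error norm by at most $(\omega')^n$. \fin

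\vskip 2mm
By Theorem \ref{th:sym}, this result applies to every $k$ when $G'(\bs)$ is symmetric, with any $\omega'\in(\rho/T_k(\xi),1)$. By Theorem \ref{th:gen}, it applies without symmetry when $\rho^{k+1}\le1/(2\mathrm e)$.

\section{Conclusions}

For a linear contraction, minimizing on the sphere costs at most the sharp factor $(1+\rho^2)/(1-\rho^2)$ in one extrapolation. For symmetric matrices this loss does not accumulate over the restarts, and the SVDA achieves the Chebyshev rate without any regularization. For general contractions it can accumulate, and convergence is guaranteed only when the Picard steps of a cycle already reduce the error by a fixed factor.

We have not determined the exact threshold, which lies between $\rho^{k+1}=1/(2\mathrm e)$ and $\rho^{k+1}=\sqrt{2/5}$. The rate in Theorem \ref{th:sym} is proved to be sharp only for the restart from $\btt$. The nonlinear result is local and concerns the stabilized method, so it does not by itself account for the Navier--Stokes experiments of \cite{bcrs}. The effect of rounding errors also remains to be studied.

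\end{document}
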